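# Single-machine scheduling with several external resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jobs on a single machine need external resources, which are paid for while they are rented. We minimize total weighted completion time plus rental cost. Briskorn, Davari and Matuschke solved this problem for one resource rented once, and proposed several resources and repeated rentals for further study. We treat both.

Suppose that each resource is rented once and serves the jobs in a connected region of a network of fixed connected shape. We prove a dichotomy: the problem is polynomial, for arbitrarily many resources, if the network is a path, and strongly NP-hard for every other shape, including a ring.

For $k$ resources with arbitrary job sets, the problem is polynomial for each fixed $k$, but W[1]-hard in $k$. With $n$ unit-time jobs, it is solvable in time $f(k)n^{O(k)}$ if each resource is rented once, and in time $n^{O(2^k)}$ if resources may be rented again at a fixed charge. Under the Exponential Time Hypothesis, these exponents cannot be reduced to $o(k)$ and $2^{o(k)}$, respectively.

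## 1. Introduction

A firm that hires equipment or specialists usually hires more than one kind. Some jobs need a crane, some need an inspector, and some need both. Each rental is cheapest when the jobs that use it are close together, while customers want urgent jobs finished first.

Briskorn, Davari and Matuschke (2020) studied this conflict for one machine and one resource, rented for a single period. Their problems are NP-hard, with one exception: total (weighted) completion time plus rental cost can be minimized in $O(n\log n)$ time. They proposed two generalizations, namely several resources, and several rental periods with a fixed charge for each. We ask how far their tractable case extends, and obtain three answers.

- **Resources on a network.** Suppose that jobs are located on a subdivision of a fixed connected graph $H$, and that each resource is rented once and serves a connected region. The problem is polynomial if $H$ is a path and strongly NP-hard otherwise. The polynomial case covers all job–resource matrices with the consecutive-ones property, and thus all disjoint or laminar families of job sets. Circular-ones matrices are already hard.
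- **Few resources, each rented once.** For $k$ arbitrary resources, the problem is solvable in time $n^{O(k^2)}$, and also in time $(kP)^{O(k)}$, where $P$ is the total processing time. It is W[1]-hard in $k$. The Exponential Time Hypothesis (ETH) excludes time $f(k)n^{o(k)}$.
- **Few resources, rented repeatedly.** The problem is solvable in time $n^{O(2^k)}$, and in time $O(n^2)$ for one resource. ETH excludes time $f(k)n^{2^{o(k)}}$.

Every lower bound holds for unit processing times and, separately, for unit weights.

Each of the two cost terms has its own literature. Without rental costs, the weighted shortest processing time (WSPT) rule is optimal (Smith, 1956). Without weights, the problem with uninterrupted rentals is *talent scheduling*, a linear arrangement problem on hypergraphs. It is strongly NP-hard (Cheng et al., 1993), and exact methods have been developed for it (Garcia de la Banda et al., 2011). However, talent scheduling is trivial on a path. It is also fixed-parameter tractable in $k$, because jobs needing the same resources can be merged. Our parameterized lower bounds therefore arise from the combination of the two costs. Repeated rentals with fixed charges were considered in project scheduling by Nübel (2001).

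The closest methods come from $1|prec|\sum w_jC_j$, surveyed by Prot and Bellenguez-Morineau (2015). Lawler (1978) reduced linear arrangement to this problem, and our marker jobs follow his idea. Our algorithm for paths is a reduction to two-dimensional precedence orders, which are tractable by results of Correa and Schulz (2005) and Ambühl and Mastrolilli (2009). Our dynamic programs follow the approach of Monma and Potts (1989) to job families. Our hard instances confine short jobs to windows in a chain of long jobs. Such windows form an interval order, for which Ambühl et al. (2011) proved NP-hardness. That result controls neither the number of resources nor their job sets, so we need a different construction.

Section 2 defines the problems and Section 3 develops the tools. Section 4 proves the dichotomy, Section 5 treats $k$ resources, and Section 6 concludes.

## 2. Problem definition

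There is a set $J$ of $n\ge2$ jobs. Job $j$ has an integer processing time $p_j>0$ and an integer weight $w_j\ge0$, and its completion time is $C_j$. We write $p(S)=\sum_{j\in S}p_j$, $P=p(J)$ and $W=\sum_jw_j$. Resource $r\in\{1,\dots,k\}$ has an integer rate $\lambda_r\ge0$ and is needed by a nonempty set $J_r\subseteq J$. The *type* of a job is the set of resources it needs. Idle time never helps, so a schedule is a sequence of the jobs.

- **Problem (U), uninterrupted rentals.** Minimize $\sum_jw_jC_j+\sum_r\lambda_r\,er_r$, where $er_r=\max_{j\in J_r}C_j-\min_{j\in J_r}(C_j-p_j)$.
- **Problem (I), interruptible rentals.** Resource $r$ may be rented for any number of periods, which must cover the jobs in $J_r$. Each period costs an integer charge $\phi_r\ge0$ plus $\lambda_r$ times its length. Minimize $\sum_jw_jC_j$ plus the rental cost.

For a given sequence in (I), the least cost of resource $r$ is
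$$\phi_r+\lambda_rp(J_r)+\sum_g\min\{\phi_r,\lambda_rg\},\tag{1}$$
where $g$ runs over the lengths of the gaps between successive jobs of $J_r$.

Let $H$ be a connected graph. An instance is an *$H$-instance* if its jobs can be placed on vertices of a subdivision of $H$ so that each $J_r$ is exactly the set of jobs in some connected subgraph. This definition is modeled on the $H$-graphs of Biró et al. (1992).

| Problem | Algorithm | Lower bound |
|---|---|---|
| (U), $k=1$ | $O(n\log n)$ (Briskorn et al., 2020) | |
| (U), $H$ a path | polynomial | |
| (U), any other connected $H$ | | strongly NP-hard |
| (U), $k$ resources | $n^{O(k^2)}$ and $(kP)^{O(k)}$ | W[1]-hard; no $f(k)n^{o(k)}$ under ETH |
| (I), $k=1$ | $O(n^2)$ | |
| (I), $k$ resources | $n^{O(2^k)}$ | W[1]-hard; no $f(k)n^{2^{o(k)}}$ under ETH |

*Table 1. Summary of results. Running times count arithmetic operations, and $f$ is any computable function.*

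## 3. Structural results

### 3.1. Vectors and markers

As in two-dimensional Gantt charts (Goemans and Williamson, 2000), we represent job $j$ by the vector $v_j=(p_j,w_j)$. Let $[(p,w),(p',w')]=pw'-wp'$. Then
$$\sum_jw_jC_j=\frac12\Big(PW+\sum_jp_jw_j\Big)+\frac12\sum_{i\text{ before }j}[v_i,v_j].\tag{2}$$

Adding $\mu p_j$ to every $w_j$ changes the cost of all sequences by the same amount. Our reductions may therefore use negative weights. They may also use rational weights with a polynomially bounded common denominator, which is removed by scaling all weights, rates and charges.

We represent a rental period of resource $r$ by two *markers* of length zero: $\mathrm{on}_r$ with weight $-\lambda_r$, and $\mathrm{off}_r$ with weight $\lambda_r$. An *extended sequence* orders jobs and markers so that each job of $J_r$ lies between a marker $\mathrm{on}_r$ and its matching $\mathrm{off}_r$. In (U), each resource has one pair of markers. In (I), it has any number of pairs, enclosing disjoint periods. The cost of a solution is the total weighted completion time of its extended sequence, plus the charges in the case of (I).

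**Lemma 1.** *Partition the jobs into classes. Let $\mathcal S$ be a nonempty set of extended sequences that is closed under moving a job directly before or after another job of its class. Then some cheapest member of $\mathcal S$ has every class in WSPT order, with jobs of equal class and equal ratio $w_j/p_j$ consecutive.*

*Proof.* A *run* is a maximal consecutive set of jobs of equal class and ratio. Take a cheapest member with the fewest runs. Suppose that a run $I$ precedes a run $I'$ of the same class whose ratio is at least as large. Let $Y$ be the block between them, and identify each block with its total vector.

Moving $I$ directly after $I'$ changes the cost by $\Delta=-[I,Y]-[I,I']$. Moving $I'$ directly before $I$ changes it by $\Delta'=-[Y,I']-[I,I']$. We have
$$p(I')\Delta+p(I)\Delta'=-\big(p(I)+p(Y)+p(I')\big)[I,I']\le0.$$
By optimality, $\Delta=\Delta'=0$, so the ratios are equal. The first move then reduces the number of runs, a contradiction. ∎

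The order inside a run does not affect the cost. The lemma applies to (U) and (I) with the types as classes.

**Lemma 2.** *An instance of (U) or (I) with positive, polynomially bounded weights and polynomially bounded other data reduces in polynomial time to one with unit weights, and also to one with unit processing times. The reductions preserve the resources and the set of types, and all numbers remain polynomially bounded.*

*Proof.* For unit weights, replace $j$ by $w_j$ jobs of its type with length $\lceil Kp_j/w_j\rceil$, and multiply the charges by $K$. By Lemma 1, these jobs can be kept consecutive. Up to a known constant, they act as one job of weight $w_j$ whose length lies in $[Kp_j,Kp_j+w_j)$. Every solution then costs $K$ times its old cost, plus an error between $0$ and $W(W+\sum_r\lambda_r)$.

For unit processing times, replace $j$ by $p_j$ jobs of weight $\lceil Kw_j/p_j\rceil$, and multiply the rates and charges by $K$. The error is now between $0$ and $P^2$. In both cases, take $K$ larger than the error bound. ∎

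### 3.2. Chord systems

Our hard instances consist of long jobs in a fixed order and short jobs that each choose between two positions. We first describe these choices geometrically.

Let $d_1=(1,-1)$, $d_2=(1,0)$ and $d_3=(1,1)$, so that $[d_1,d_2]=[d_2,d_3]=1$ and $[d_1,d_3]=2$. Consider the convex curve formed by consecutive segments $Dd_1$, $Dd_2$ and possibly $Dd_3$, with integer corners. We call these segments *walls*. A *chord* joins a left endpoint in the interior of one wall to a right endpoint in the interior of the next wall. Two chords *cross* if their four endpoints are distinct and alternate along the curve.

A *chord system* $\mathcal T$ is a finite multiset of chords with rational endpoints, in which no point is both a left and a right endpoint. Each chord $t$ carries an integer $\gamma_t$ and an integer vector $v_t$. This vector is a positive multiple of the right endpoint minus the left endpoint. The objective of the system is
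$$Q(x)=\sum_{\{t,t'\}\text{ crossing}}\big|[v_t,v_{t'}]\big|\,x_tx_{t'}+\sum_t\gamma_tx_t,\qquad x\in\{0,1\}^{\mathcal T}.$$

Dilating the curve does not change $Q$, so in this subsection we take all endpoints to be integer points. Let $Z\ge2$ bound the number of chords and the absolute values of all data. The notation $O^*(\cdot)$ hides fixed polynomials in $Z$. Let $\Lambda$ be a fixed power of $Z$ that exceeds ten times each of the finitely many hidden polynomials, and put $M=\Lambda^4$.

The long jobs are called *anchors*, and the position between two consecutive anchors is a *slot*. Suppose that there are $O^*(1)$ anchors, in a fixed order. Suppose further that each slot is named by an integer point $q=O^*(1)$, that every chord endpoint names a slot, and that the anchors before slot $q$ have total vector
$$z_0+Mq-(0,\eta_q),\qquad \eta_q=O^*(\Lambda),\tag{3}$$
with $z_0$ independent of $q$. For each chord $t$, we add a *chord job* with vector $v_t+(0,\varepsilon_t/M)$.

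**Lemma 3.** *One can compute multiples $\varepsilon_t=O^*(\Lambda)$ of $1/\Lambda$, and a constant $C$, with the following properties.*

*(a) If job $t$ is in slot $q$, its pairs with anchors contribute $M[q,v_t]+O^*(\Lambda)$ to (2), up to a constant. Pairs of chord jobs contribute $O^*(1)$.*

*(b) Put each job $t$ in the slot of its left endpoint if $x_t=1$, and in that of its right endpoint otherwise. The least total weighted completion time of such a sequence is within $1/4$ of $C+Q(x)$.*

*Proof.* Let $\tau(q)$ be the first coordinate of $q$. Up to a constant, the pairs of job $t$ with the anchors contribute exactly
$$M[q,v_t]+\tau(q)\varepsilon_t+\eta_qp_t.\tag{4}$$
This gives (a) whenever $\varepsilon_t=O^*(\Lambda)$.

For pairs of chord jobs we ignore the $\varepsilon_t$, at a total error of $O^*(\Lambda/M)$. It is then optimal to order each slot by WSPT. There are three cases.

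- Chords that span disjoint parts of the curve, or that coincide, contribute a constant.
- Suppose that one chord encloses the other. We may assume that the outer job comes first exactly when it is at its left endpoint. This also holds for a shared endpoint: by convexity, the outer chord has the larger slope if the left endpoint is shared, and the smaller slope if the right endpoint is shared. The contribution is affine in one variable.
- Suppose that $t$ and $t'$ cross and that $t$ starts first. Convexity gives $[v_t,v_{t'}]\ge0$. The contribution is $\frac12[v_t,v_{t'}]-[v_t,v_{t'}]\,(1-x_t)x_{t'}$.

These pairs thus give the quadratic part of $Q$, plus an affine function with computable coefficients $\ell_t=O^*(1)$.

The first term of (4) is the same at both endpoints of $t$, while the two values of $\tau$ differ by at least one. We can therefore choose $\varepsilon_t$ so that (4) at the left endpoint minus (4) at the right endpoint equals $\gamma_t-\ell_t$, up to $O^*(1/\Lambda)$. This proves (b). ∎

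An instance *realizes* $\mathcal T$ if its size and numbers are polynomial in $Z$, and its optimum is within $1/4$ of $\min Q$ plus a known constant.

To realize a system in (U), cut the curve at all corners and chord endpoints, and possibly at further integer points. Create one anchor for each piece. The *bounding anchors* of a chord are the piece ending at its left endpoint and the piece starting at its right endpoint. A sequence is *regular* if the anchors appear in the order of the curve and every chord job lies between its bounding anchors.

A *bracket* is a set of jobs with two distinct designated members, its *first* and its *last* job. A sequence *respects* the bracket if these jobs come first and last within the set. A family of brackets is *valid* if:

1. every regular sequence respects all brackets; and
2. in every sequence respecting all brackets, anchors of earlier walls precede anchors of later walls, and every chord job lies between its bounding anchors.

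**Lemma 4.** *Given a valid family of brackets, one can construct in time polynomial in $Z$ and the size of the family an instance of (U) that realizes $\mathcal T$ and whose sets $J_r$ are the brackets, provided that the family has $O^*(1)$ members.*

*Proof.* If the $i$-th piece has vector $(g,g')$, give its anchor the vector $(Mg,\,Mg'-\Lambda ig)$. Then (3) holds with the cut points as slots. Choose the chord jobs by Lemma 3.

First consider total weighted completion time over the sequences that respect all brackets. Anchors $i<i'$ of the same wall satisfy $[v_i,v_{i'}]\le-M\Lambda$, so inverting them costs at least $M\Lambda$. Anchors of different walls cannot be inverted, and all pairs involving chord jobs contribute $O^*(M)$. Every optimal sequence is therefore regular.

A cut point strictly between the endpoints of $t$ lies strictly below the chord. Its value $[q,v_t]$ thus exceeds the value at the endpoints by at least one. By Lemma 3(a), an optimal sequence puts every chord job at one of its endpoints, and Lemma 3(b) applies.

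It remains to enforce the brackets. For a bracket with first job $a$ and last job $b$, introduce a resource $r$ of rate $R$. Add $R$ to $w_a$ and subtract $R$ from $w_b$. The cost increases by $R(er_r+C_a-C_b)$. This equals $Rp_a$ if the bracket is respected, and is at least $R(p_a+1)$ otherwise. A sufficiently large $R=O^*(M^2)$ forces all brackets to be respected. ∎

### 3.3. Sites and probes

We next show how to express other problems by chord systems. For an additional chord $h$ with vector $v_h$, define its *field* by
$$F_h(x)=\sum_{t\in\mathcal T\text{ crossing }h}\big|[v_t,v_h]\big|\,x_t.$$

**Lemma 5.** *Let $\mathcal H$ be a multiset of additional chords, with integer vectors $v_h$ and integer thresholds $\theta_h$, such that left and right endpoints remain distinct. Let $L$ be an integer linear function, and put*
$$\Phi(x)=L(x)+\sum_{h\in\mathcal H}\min\{0,F_h(x)-\theta_h\}.$$
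*There are an integer $S$ and a system on $\mathcal T\cup\mathcal H$, with numbers polynomial in the given data, whose objective $Q'$ satisfies*
$$\big\lfloor(\min Q'-S^2\min Q)/S\big\rfloor=\min\{\Phi(x):x\text{ minimizes }Q\}.$$
*If no two chords of $\mathcal H$ cross, the minimizers of $Q'$ are exactly the pairs $(x,y)$ in which $x$ attains this minimum and each $y_h$ minimizes $y_h(F_h(x)-\theta_h)$.*

*Proof.* Multiply the vectors of $\mathcal T$ by $S$. The linear coefficients can be chosen so that
$$Q'(x,y)=S^2Q(x)+S\Big(L(x)+\sum_hy_h(F_h(x)-\theta_h)\Big)+E(y),$$
where $E(y)\ge0$ accounts for crossings within $\mathcal H$. Take $S$ larger than $E(1,\dots,1)$ plus twice the sum of the absolute coefficients in the large parentheses. The three terms are then minimized lexicographically. If no new chords cross, then $E=0$. ∎

Multiplying $v_h$ and $\theta_h$ by a positive integer multiplies the corresponding term of $\Phi$ by that integer.

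Place the first corner at the origin. We write $(a,b)$ for the chord from $-ad_1$ to $bd_2$, and express the vectors of such chords in the basis $d_1,d_2$. Two such chords cross exactly when $(a-a')(b-b')<0$.

Let $D=20(N+1)$. For $i=1,\dots,N$ and $s=20i$, *site $i$* consists of the following chords.

| Name | Chord | Vector |
|---|---|---|
| $A_1$ | $(s+10,\ s+2)$ | $2(s+10,\ s+2)$ |
| $A_2$ | $(s+12,\ s+14)$ | $15(s+12,\ s+14)$ |
| $B_1$ | $(s+8,\ s+8)$ | $(15s+182)(1,1)$ |
| $B_2$ | $(s+9,\ s+16)$ | $2(s+9,\ s+16)$ |

All vector coordinates are even, and
$$v(B_1)-v(A_1)=v(A_2)-v(B_2)=(13s+162,\ 13s+178).\tag{5}$$
We take $U\ge1$ copies of every chord. We also allow the vectors of site $i$ to be multiplied by a common positive integer $\pi_i$.

For $i<j$ and a rational $\delta\in[0,1)$, define the *probes*
$$h^+_{ij}=(20i+11+\delta,\ 20j+4+\delta),\qquad h^-_{ij}=(20i+11+\delta,\ 20j+10+\delta).$$

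**Lemma 6.** *The coefficients $\gamma$ of the sites can be chosen so that the minimizers of $Q$ correspond to the vectors $X\in\{0,\dots,U\}^N$ as follows. In site $i$, exactly the first $X_i$ copies of $A_1$ and $A_2$, and the first $U-X_i$ copies of $B_1$ and $B_2$, have value one.*

*On these minimizers, the fields of $h^+_{ij}$ and $h^-_{ij}$ are, up to constants,*
$$\alpha X_i+\beta X_j\qquad\text{and}\qquad\alpha'X_i-\beta'X_j,$$
*with positive integers $\alpha,\beta,\alpha',\beta'$.*

*Proof.* Chords of different sites do not cross. Within a site, the crossings form the path $B_1,A_1,B_2,A_2$. For each edge $tt'$ of this path, let $m_{tt'}=|[v_t,v_{t'}]|$, a positive even integer, and let $m_t=\sum_{t'}m_{tt'}$.

Give the $\nu$-th copy of $t$ the coefficient $\frac12m_t(2\nu-1-2U)$. These coefficients increase with $\nu$, so a minimizer selects an initial segment of the copies, say $Y_t$ of them. Up to a constant, the site then contributes
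$$\tfrac12\sum_{tt'}m_{tt'}(Y_t+Y_{t'}-U)^2.$$
This proves the first statement.

A probe $(a,b)$ crosses exactly the site chords $(a',b')$ with $a'>a$ and $b'<b$. For all of them, $[v_t,v_h]>0$. In site $i$, the probe crosses only $A_2$, which gives $X_i$ a positive coefficient. It crosses all chords of each site strictly between $i$ and $j$, and by (5) their contribution is constant.

In site $j$, the probe $h^+_{ij}$ crosses only $A_1$, which gives a positive coefficient. The probe $h^-_{ij}$ crosses $A_1$ and $B_1$. By (5), the coefficient of $X_j$ is then a negative multiple of $(13s+162)(b-a)-16a$, where $s=20j$. This expression is positive, because $b-a\ge19$ and $a\le s$. ∎

## 4. Complexity results for resources on a network

### 4.1. Networks other than paths

We reduce from a form of the planar Ising problem with a field (compare Barahona, 1982).

**Lemma 7.** *Given $g$ and polynomially bounded integer coefficients, it is NP-hard to minimize*
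$$G(X)=\sum_ic_iX_i+\sum_{j-i\in\{g,g+1\}}c_{ij}X_iX_j$$
*over $\{0,1\}^N$, even if $c_{ij}\le0$ whenever $j-i=g+1$.*

*Proof.* Maximum independent set is NP-hard in planar graphs of maximum degree three (Garey and Johnson, 1977). Such a graph can be embedded in polynomial time in a $g\times g$ grid of polynomial size, with its edges as internally disjoint grid paths (Tamassia and Tollis, 1989).

Introduce a binary variable for each grid point, and a term $-X_u$ for each original vertex $u$. For an edge with path $u=z_0,\dots,z_\ell=v$, add
$$2\sum_{\nu=0}^{\ell-2}X_{z_\nu}(1-X_{z_{\nu+1}})+2X_{z_{\ell-1}}X_{z_\ell}.$$
The minimum of this expression over the interior variables is $2X_uX_v$. The overall minimum is therefore minus the independence number.

Give grid point $(a,b)$, where $0\le a,b<g$, the index $1+ag+b(g+1)$. These indices are distinct, and those of neighbors differ by $g$ or $g+1$. The pairs with difference $g+1$ form disjoint paths. Complementing variables successively along these paths makes their coefficients nonpositive. ∎

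**Theorem 1.** *Let $H$ be a connected graph that is not a path. Problem (U) is strongly NP-hard on $H$-instances. This holds for unit weights and, separately, for unit processing times.*

*Proof.* The graph $H$ contains a vertex of degree at least three or a cycle. It thus suffices to place the jobs on three long paths with a common end, or on a long cycle. Lemma 2 then gives the last statement.

Take $G$ from Lemma 7 and build $N$ sites with $U=1$ and $\pi_i=1$. Suppose that a chord has field $\alpha X_i+\beta X_j$ plus a constant, with nonzero integers $\alpha$ and $\beta$. Set its threshold to the least value of the field plus one. Its term in Lemma 5 is then $-1$ for exactly one value of $(X_i,X_j)$ and zero for the other three. Up to an affine function, this term is
$$-X_iX_j\ \text{ if }\alpha\beta>0,\qquad\qquad X_iX_j\ \text{ if }\alpha\beta<0.\tag{6}$$

**Case 1: three paths with a common end.** Use the probe $h^+_{ij}$ if $c_{ij}<0$ and the probe $h^-_{ij}$ if $c_{ij}>0$, with $\delta=0$. Scale its term by $|c_{ij}|$. By Lemma 6 and (6), a suitable $L$ makes $\Phi$ equal to $G$ up to a known constant. Lemma 5 gives a system whose minimum determines $\min G$.

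The chords form three nested families: the $A$-chords, the $B$-chords and the probes. To see this for the probes, list their pairs $(i,j)$ lexicographically. Both $i$ and $j$ are nondecreasing in this list. If two probes have the same $j$, the first has $j-i=g+1$, so it is $h^+_{ij}$ and uses the earlier of the two possible right endpoints. Different families have no endpoint in common.

Cut the curve only at the corner and the endpoints. Place the anchors $z^-$ and $z^+$ that precede and follow the corner at the central vertex. They form a bracket, in this order.

Assign one path to each family, and list the chords of the family from innermost to outermost. The $\nu$-th vertex of the path holds the job of the $\nu$-th chord, together with those of its bounding anchors that have not yet been placed. The bracket of this chord consists of the jobs at the center and at the first $\nu$ vertices. Its first and last jobs are the bounding anchors.

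Since the families are nested, regular sequences respect these brackets. Conversely, the brackets keep each chord job between its bounding anchors. Every anchor other than $z^\pm$ bounds a chord, so it precedes $z^-$ if it belongs to the first wall and follows $z^+$ otherwise. The family of brackets is valid, and Lemma 4 completes this case.

**Case 2: a cycle.** We add the third wall and write $\langle b,c\rangle$ for the chord from $bd_2$ to $Dd_2+(D-c)d_3$. Two such chords cross exactly when $(b-b')(c-c')<0$.

A chord $h=\langle b,c\rangle$ crosses exactly the site chords $(a',b')$ with $b'>b$, and $[v_t,v_h]>0$ for each of them. By (5), their contribution to its field is a constant plus

- a negative multiple of $X_i$ if $b-20i\in\{4,6\}$;
- a positive multiple of $X_i$ if $b-20i\in\{10,12\}$.

Indeed, the two coefficients are $-[v(A_1),v_h]$ and $[v(B_1)-v(A_1),v_h]$.

For each $i$, add the two *relays* $\langle20i+6,20i+6\rangle$ and $\langle20i+12,20i+12\rangle$, both with vector $d_2+d_3$. No two relays cross. The field of a relay takes two distinct even values, and we use their mean as its threshold. Apply Lemma 5 with $L$ chosen so that $\Phi$ is constant on the minimizers of $Q$. The minimizers of the new system still correspond to all $X\in\{0,1\}^N$. In them, the two relays of site $i$ have values $X_i$ and $1-X_i$.

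For $i<j$, we now use the probes
$$\tilde h^+_{ij}=\langle20j+4,\ 20i+9\rangle,\qquad \tilde h^-_{ij}=\langle20j+10,\ 20i+9\rangle.$$
Each crosses the second relay of site $i$, which gives $X_i$ a negative coefficient. Each crosses both relays of every intermediate site, and these contribute a constant. The only other crossing with a relay is that of $\tilde h^-_{ij}$ with the first relay of site $j$. Together with the site chords, this gives $X_j$ a negative coefficient for $\tilde h^+_{ij}$ and a positive one for $\tilde h^-_{ij}$. By (6), a second application of Lemma 5 encodes $G$ as in Case 1.

There are now four nested families: the $A$-chords, the $B$-chords, the relays and the probes. Cut the outer walls only at endpoints, and cut the middle wall at every integer point. All endpoints on the middle wall are at even positions, so no anchor bounds chords of two families. Let $z^-,z^+$ be the anchors around the first corner and $y^-,y^+$ those around the second. These four anchors bound no chord.

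We arrange the jobs in two lists. The *first list* contains, in order:

1. the left bounding anchor and the job of each $A$-chord, from outermost to innermost;
2. the anchor $z^-$, then the middle-wall anchors that bound $A$-chords or relays, in the order of the curve, and then $y^+$;
3. the job and the right bounding anchor of each relay, from innermost to outermost.

The *second list* is built in the same way from the $B$-chords and the probes, except that its middle part consists just of all remaining middle-wall anchors. This part begins with $z^+$ and ends with $y^-$. An anchor shared by several probes is listed at its first occurrence only. Join the beginnings of the two lists, and also their ends, to obtain a cycle.

The bracket of a chord is the shortest segment of its list that contains its job and its bounding anchors. These anchors are its first and last jobs. We add four further brackets:

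- the set $K$ of all anchors from $z^-$ onward and all relay and probe jobs, with first job $z^-$;
- the set $K\setminus\{z^-\}$, with first job $z^+$;
- the set $K'$ of all anchors up to $y^+$ and all site jobs, with last job $y^+$;
- the set $K'\setminus\{y^+\}$, with last job $y^-$.

In the first two, the last job is the final anchor of the curve. In the other two, the first job is its initial anchor. Each of these four sets consists of a suffix of both lists or a prefix of both lists. Hence every bracket is an arc of the cycle.

Regular sequences respect the chord brackets because the families are nested, and they respect the four other brackets by their definition. Conversely, suppose that all brackets are respected. The left anchors of $A$-chords precede $z^-$, and those of $B$-chords precede $z^+$. The two brackets derived from $K$ put $z^-$ before $z^+$, and $z^+$ before all later anchors of the curve. Thus the first wall precedes the others.

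Likewise, the right anchors of relays follow $y^+$, and those of probes follow $y^-$. The two brackets derived from $K'$ then put the third wall last. The family of brackets is valid, and Lemma 4 completes the proof. ∎

### 4.2. Paths

We use the following result of Correa and Schulz (2005) and Ambühl and Mastrolilli (2009). Problem $1|prec|\sum w_jC_j$ with nonnegative data is solvable in polynomial time if the precedence order has dimension at most two, that is, if it is the coordinatewise order on a set of points in the plane.

**Theorem 2.** *Problem (U) is solvable in polynomial time, for any number of resources, if the jobs can be numbered so that every $J_r$ is an interval.*

*Proof.* Such a numbering can be found in polynomial time (Booth and Lueker, 1976). Write $J_r=\{a_r,\dots,b_r\}$, and merge resources with equal job sets by adding their rates. Map the jobs and markers to the plane by
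$$j\mapsto(j,-j),\qquad \mathrm{on}_r\mapsto(a_r-\tfrac14,\,-b_r-\tfrac14),\qquad \mathrm{off}_r\mapsto(b_r+\tfrac14,\,-a_r+\tfrac14).$$
The coordinatewise order consists of exactly the following relations:

- $\mathrm{on}_r\prec j\prec\mathrm{off}_r$ if $j\in J_r$;
- $\mathrm{on}_r\prec\mathrm{off}_{r'}$ if $J_r\cap J_{r'}\ne\emptyset$;
- $\mathrm{on}_r\prec\mathrm{on}_{r'}$ and $\mathrm{off}_{r'}\prec\mathrm{off}_r$ if $J_{r'}\subsetneq J_r$.

Every linear extension of this order is an extended sequence. Conversely, take any job sequence. Insert $\mathrm{on}_r$ directly before the first job of $J_r$, with larger sets first in case of ties. Insert $\mathrm{off}_r$ directly after the last job of $J_r$, with smaller sets first. The result is a linear extension of the same cost. It therefore suffices to find a cheapest linear extension.

It remains to remove the negative weights. Let $E=2k(W+2\sum_r\lambda_r)$. Multiply the job lengths by $2E+1$ and give each marker length one. Each linear extension now costs $2E+1$ times its old integer cost, with an error of at most $E$. A new optimum is thus also an old optimum.

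All lengths are now positive. Adding $\max_r\lambda_r$ times its length to the weight of each job and marker makes all weights nonnegative, and by (2) it preserves the optima. The cited algorithm applies. ∎

**Corollary 1.** *Unless P = NP, problem (U) is polynomially solvable on $H$-instances, for a connected graph $H$, if and only if $H$ is a path.*

## 5. Complexity results for $k$ resources

Both lower bounds start from the problem of finding a clique of size $\kappa$ in a graph with vertex set $V$. This problem is W[1]-hard (Downey and Fellows, 1995). Under ETH, it has no algorithm with running time $f(\kappa)|V|^{o(\kappa)}$ (Chen et al., 2006).

**Lemma 8.** *The clique problem reduces in polynomial time to comparing the minimum of a two-wall chord system, with polynomially bounded data, against a given integer. One can arrange either of the following:*

*(a) there are $O(\kappa)$ distinct endpoints;*

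*(b) there are $O(\kappa^2)$ distinct endpoints, and chords that share an endpoint coincide.*

*Proof.* Let $V=\{0,\dots,U\}$ and build $\kappa$ sites. The value $X_i$ will be the $i$-th vertex of the clique. We use copies of both probes for every pair $i<j$. For (a), take $\delta=0$. For (b), give each of the $\kappa(\kappa-1)$ probes its own value of $\delta$, a multiple of $1/\kappa^2$.

First compute the coefficients in Lemma 6 with all $\pi_i=1$. Then choose the $\pi_i$ to be distinct primes larger than $U$ and all these coefficients. Primes of polynomial size suffice.

Fix $i<j$, and let $F=\alpha X_i+\beta X_j$ and $F'=\alpha'X_i-\beta'X_j$ be the two fields without their constants. The value of $F$ determines $(X_i,X_j)$. Indeed, $\pi_j$ divides $\beta$ but not $\alpha$, so $F$ determines $X_i$ modulo $\pi_j>U$.

For an integer $z$, let $e(z)=0$ if $z=\alpha u+\beta v$ for some adjacent vertices $u,v$, and let $e(z)=1$ otherwise. Then $e(F)=0$ exactly when $X_i$ and $X_j$ are adjacent. Moreover,
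$$\alpha'\beta'e(F)=\alpha'\beta'\big(e(F)-F^2\big)-\alpha\beta F'^2+\big(\alpha'\beta'F^2+\alpha\beta F'^2\big).\tag{7}$$

In the last term, the products $X_iX_j$ cancel. What remains is a function of $X_i$ plus a function of $X_j$. Since copies are selected in order, such functions are affine in $x$ on the minimizers of $Q$.

The first two terms are concave integer functions of $F$ and $F'$, because the second differences of $e$ are at most two. On an integer interval, a concave integer function $\psi$ equals an integer affine function plus
$$\sum_\theta\mu_\theta\min\{0,z-\theta\},\qquad\mu_\theta=2\psi(\theta)-\psi(\theta-1)-\psi(\theta+1)\ge0,$$
where $\theta$ runs over the interior points. Both fields have polynomial range, so polynomially many scaled copies of the two probes express (7).

Lemma 5 therefore applies with $\Phi$ equal, up to a known constant, to the sum of (7) over all $i<j$. This sum is nonnegative, and it vanishes exactly when $X_1,\dots,X_\kappa$ form a clique. ∎

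### 5.1. Uninterrupted rentals

**Theorem 3.** *Problem (U) is W[1]-hard in $k$. Under ETH, it cannot be solved in time $f(k)n^{o(k)}$. Both statements hold for polynomially bounded data, with unit weights or with unit processing times.*

*Proof.* Take the system of Lemma 8(a), and cut the curve only at the corner and the endpoints. This gives $O(\kappa)$ anchors. We use one bracket for each anchor $z$.

If $z$ is on the first wall, its bracket contains $z$, all later anchors, and the chord jobs bounded by $z$. Its first job is $z$, and its last job is the final anchor. If $z$ is on the second wall, its bracket contains $z$, all earlier anchors, and the chord jobs bounded by $z$. Its first job is the initial anchor, and its last job is $z$.

The sequences respecting these brackets are exactly the regular ones. Lemmas 4 and 2 give an instance of size $|V|^{O(1)}$ with $k=O(\kappa)$ resources. ∎

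**Theorem 4.** *Problem (U) can be solved in time $n^{O(k^2)}$, and also in time $(kP)^{O(k)}$.*

*Proof.* Enumerate the at most $(2k)!$ orders of the markers. An order defines $2k+1$ slots, and each job is allowed in an interval of these slots. Discard the order if some interval is empty.

For the first bound, put jobs with the same interval in one class. There are $O(k^2)$ classes, and by Lemma 1 we can fix a WSPT order within each class. Use a dynamic program whose state records the number of markers placed and the number of jobs completed in each class. The state determines the current time. A transition appends either the next marker or the next job of a class allowed in the current slot. There are $n^{O(k^2)}$ states.

For the second bound, also enumerate the lengths of the slots, in at most $(P+1)^{2k}$ ways. This fixes the rental cost and the start of each slot, and WSPT is optimal within each slot. Assign the jobs in WSPT order, with the current loads of the slots as the state. The completion time of a job is known when it is assigned. Accept only the final state whose loads equal the chosen lengths. Each of the $n\le P$ stages has at most $(P+1)^{2k+1}$ states. ∎

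For unit processing times we have $P=n$, so Theorems 3 and 4 match.

### 5.2. Interruptible rentals

When resources can be returned, the same resource can serve different purposes in different parts of the sequence. A logarithmic number of resources is then enough to realize a chord system.

**Theorem 5.** *Problem (I) is W[1]-hard in $k$. Under ETH, it cannot be solved in time $f(k)n^{2^{o(k)}}$. Both statements hold for polynomially bounded data, with unit weights or with unit processing times.*

*Proof.* Take the system of Lemma 8(b). Dilate it so that its endpoints $q_1,\dots,q_m$ are integer points whose first coordinates satisfy $\tau_{i+1}\ge\tau_i+3$. We realize the system with $O(\log m)=O(\log\kappa)$ resources. By Lemma 2, an algorithm as in the statement would then solve the clique problem with exponent $\kappa^{o(1)}$.

*Jobs.* Put $\sigma_0=\tau_1-1$ and $\sigma_i=\tau_i+2$ for $i\ge1$. For a sufficiently large integer $T=O^*(1)$, define
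$$q_i'=q_i+(1,-T),\qquad o_i=(\sigma_i,\,-\sigma_i^2-T^2).$$
*Group $i$* consists of three anchors, with vectors
$$M(q_i-o_{i-1}),\qquad M(q_i'-q_i),\qquad M(o_i-q_i').$$
Their lengths are at least $M$. For large $T$, their ratios are positive, equal to $-T$, and less than $-T$, respectively. Also, $[q_i'-q_i,v_t]\ge1$ for every chord $t$. The total vectors of the groups have strictly decreasing ratios, because the points $o_i$ lie on a concave parabola.

Call the listed order of the anchors *natural*. It satisfies (3) with $\eta_q=0$, and we choose the chord jobs by Lemma 3.

*Resources.* Let $\ell=\lceil\log_2m\rceil$. We use two banks of $2\ell$ resources, each indexed by a position and a bit. A job with *label* $b\in\{0,1\}^\ell$ in a bank needs the resources $(\nu,b_\nu)$, $\nu=1,\dots,\ell$, of that bank. Unlabeled jobs need none of its resources, and unused resources are discarded.

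- In the first bank, all anchors of group $i$ receive the $i$-th word of a Gray code. These words are distinct, and successive words differ in one bit. The rate is $\Lambda M$ and the charge is $\Lambda M^2$.
- In the second bank, each set of coinciding chords has its own label. This label is given to their jobs and to the middle anchors of the two groups at their endpoints. Both the rate and the charge are $\Lambda^2M$.

*Order of the anchors.* By (1), a gap of a first-bank resource costs the full charge if it contains an anchor. All other gaps in this bank cost $O^*(\Lambda M)$ in total. Up to a constant, the first bank therefore costs $\Lambda M^2d+O^*(\Lambda M)$, where $d$ is the sum of the Hamming distances between the labels of successive anchors.

Up to a constant, the second bank costs $\Lambda^2M$ times the number of maximal consecutive blocks of jobs of $J_r$, summed over its resources $r$. This is $O^*(\Lambda^2M)$. The total weighted completion time is $O^*(M^2)$.

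An optimal sequence must therefore minimize $d$. We have $d\ge m-1$. The natural order attains this value, and equality requires each group to be consecutive among the anchors. Among such orders, the natural one is the unique best for the pairs of anchors in (2), by a margin of at least $M^2$. All remaining terms vary by $O^*(\Lambda^2M)$, which is less than this margin. Hence the anchors are in natural order.

*Positions of the chord jobs.* Inserting jobs among the anchors never reduces the number of blocks in the second bank. This number stays the same if every chord job is in a slot next to a middle anchor with its own label. In any other position, the job needs a resource that no neighboring anchor needs, and so it creates a new block. The cost $\Lambda^2M$ of this block exceeds the remaining variation of $O^*(\Lambda M)$.

Thus a job whose chord joins $q_a$ and $q_b$ lies in one of the slots $q_a,q_a',q_b,q_b'$. All four are inside groups, so the job adds exactly $\ell\Lambda Mp_t$ to the cost of the first bank in each case. The rental cost is now a known constant. Lemma 3(a) excludes the slots $q_a'$ and $q_b'$, and Lemma 3(b) shows that the instance realizes the system. ∎

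**Theorem 6.** *Problem (I) can be solved in time $n^{O(2^k)}$. For one resource, it can be solved in time $O(n^2)$.*

*Proof.* By Lemma 1, we can fix a WSPT order within each of the at most $2^k$ types. A state records the number of completed jobs of each type and the set $R$ of resources currently rented. Initially, $R$ is empty.

A transition chooses the next job $j$ of some type and a new rented set $R'$ that contains this type. Its cost is
$$w_jC_j+p_j\sum_{r\in R'}\lambda_r+\sum_{r\in R'\setminus R}\phi_r,$$
where $C_j$ is determined by the state and by $j$. There are at most $2^k(n+1)^{2^k}$ states, with at most $4^k$ transitions each. A shortest path in this acyclic graph gives an optimal solution. ∎

## 6. Summary and conclusion

We have studied total weighted completion time plus rental cost for several external resources. With uninterrupted rentals, the problem remains polynomial for any number of resources along a path, and it is strongly NP-hard on every other connected network shape. Any fixed number of resources is tractable in both rental models. For unit-time jobs and under ETH, however, the exponent is linear in $k$ when each resource is rented once, and exponential in $k$ when resources can be rented again.

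One gap remains for (U). When processing times may be exponentially large, our strongly polynomial algorithm has exponent $O(k^2)$, while the lower bound excludes only $o(k)$. We have also not addressed due-date objectives or approximation. In particular, we do not know whether (U) has a polynomial-time approximation scheme on a ring or on any other fixed network that is not a path.
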